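# An arcsine bound for functional principal component analysis with detection limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal component analysis (FPCA) for data with a detection limit is usually based on a Gaussian likelihood. We study the accuracy that is possible when the errors are Gaussian and the curves are only nearly so.

Take a Gaussian process with continuous paths. Let $\rho$ be the smallest variance of a weighted time average of the process, divided by the error variance, and suppose that $\rho>0$. We prove that, with $n$ subjects and $n^{o(1)}$ measurements on each, no estimator of a simple positive eigenvalue converges at a better polynomial rate than
$$n^{-\theta},\qquad \theta=\frac1\pi\arcsin\frac1{1+\rho},$$
throughout an arbitrarily small likelihood-ratio neighbourhood of the process. The same holds for the eigenfunction if the rank is at least two.

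The exponent is sharp. In a one-component model with known mean and a known Lipschitz eigenfunction $\psi$ with $\max\psi^2>2\min\psi^2$, an explicit estimator attains it when the number of measurements per subject tends to infinity, however slowly. For finite-rank analytic processes with $\rho\ge2$, we also show that $n^{\rho/2}$ measurements per subject give the rate $n^{-1/2+o(1)}$ on such a neighbourhood, whereas $n^{\rho/2-1/(2\pi)}$ do not.

## 1 Introduction

Longitudinal biomarkers are often summarised by the leading eigenvalues and eigenfunctions of their covariance. For uncensored measurements, the attainable accuracy is well understood. Hall et al. (2006) obtained the rate $n^{-1/2}$ for eigenvalues and $n^{-2/5}$ for twice differentiable eigenfunctions from sparse data. Zhang and Wang (2016) showed that covariance smoothers reach the root-$n$ rate with about $n^{1/4}$ measurements per subject. For recent minimax theory, see Bourarach et al. (2026), Holzmann and Wilk (2026) and Yan and Yao (2026).

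Less is known when values below a detection limit (DL) are not recorded. Liu and Houwing-Duistermaat (2025) estimated eigenvalues and eigenfunctions from a bias-adjusted kernel estimator of the covariance, and stated rates inherited from that estimator. They estimated scores by approximate maximum likelihood. Murphy et al. (2024) used a local Gaussian likelihood, and their convergence theorem assumes a polynomial rate for the covariance. Outside functional data, Tai and Aragam (2023) learned finite Gaussian mixtures with bounded means from censored samples. We know of no lower bound for FPCA that quantifies the cost of a DL.

In this paper, we give such a bound and show that it is sharp. The cost comes from rare subjects whose whole curve lies far below the DL. They contribute to the covariance, but are seen only when an error lifts a measurement over the limit. Exact normality determines their contribution by extrapolation. Theorem 1 shows that a density within a factor $1\pm\kappa$ of a Gaussian law does not, however small $\kappa$ is. For example, if the curves contain an independent random intercept with the same variance as the errors, then sparse data allow no polynomial rate better than $n^{-1/6}$. Theorem 2 attains the exponent in the one-component model described in the abstract. Theorem 3 treats dense data of finite rank.

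Several tools come from elsewhere. The minimal variance defining $\rho$ governs the probability that a whole Gaussian path is extreme (Adler et al. 2014). Bounded analytic functions were used to obtain minimax exponents by Polyanskiy et al. (2017). The arcsine is a classical harmonic measure, and it appears as a stability exponent in the extrapolation of completely monotone functions (Brown and Grabovsky 2024). Lemma 3 is a Carleman formula of Goluzin–Krylov type (Aizenberg 1993). Our contribution is to reduce the censored repeated-measurement problem, in both directions, to the extrapolation of one Laplace transform.

Section 2 contains the results and proofs. Section 3 evaluates the exponents in examples, and Section 4 discusses what remains open.

## 2 Methodology

### 2.1 FPCA with a detection limit

Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $[0,1]$ with mean $\mu$ and covariance
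$$C(s,t)=\sum_l\lambda_l\psi_l(s)\psi_l(t),\qquad \lambda_1\ge\lambda_2\ge\cdots.$$
The measurements are
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,N.$$
The times $t_{ij}$ are uniform on $[0,1]$ and $\epsilon_{ij}\sim\mathcal N(0,\sigma^2)$. Curves, times and errors are all independent. We observe $t_{ij}$ and $\max(Y_{ij},c)$, where the DL $c$ and $\sigma>0$ are known.

Fix a Gaussian law $P_0$ with continuous paths, mean $\mu$ and covariance $C_0$. For $0<\kappa\le1/2$, define the neighbourhood
$$\mathcal P(\kappa)=\Big\{P:\ \Big|\frac{dP}{dP_0}-1\Big|\le\kappa,\ \ E_PX=\mu\Big\}.$$
Estimators may depend on $P_0$ and $\kappa$. Put
$$\rho=\frac1{\sigma^2}\min_\nu\iint C_0(s,t)\,\nu(ds)\nu(dt),\qquad \theta=\frac1\pi\arcsin\frac1{1+\rho}. \tag{1}$$
The minimum is over probability measures on $[0,1]$ and is attained by weak compactness. Note that $\rho>0$ whenever $C_0$ is everywhere positive.

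In the lemmas and proofs we rescale so that $\sigma=1$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The symbol $\lesssim$ hides constants that depend only on quantities held fixed.

### 2.2 The likelihood and a Laplace transform

The first lemma bounds everything that one subject reveals about a perturbation far below the DL. Fix $r>0$ and set
$$x=1+\sqrt{2r^{-1}\log(4N)},\qquad w(z)=\frac{z^2-x^2}{2}. \tag{2}$$
For a finite signed measure $\Delta$ on $[x,\infty)$, let
$$F_\Delta(p)=\int e^{-pw(z)}\,\Delta(dz).$$

**Lemma 1.** *Let $f_j\ge\sqrt r$ and $b_j\ge0$ for $j=1,\dots,N$. Let $\mathcal L_z$ be the joint density of the variables $\max(0,\epsilon_j-b_j-zf_j)$. If $F_\Delta(0)=0$, then at every sample point and for every $z'\in[x-1,x]$,*
$$\Big|\int\mathcal L_z\,\Delta(dz)\Big|\le2\,\mathcal L_{z'}\sup_{p\ge r}|F_\Delta(p)|.$$

**Proof.** Write $e=\sup_{p\ge r}|F_\Delta(p)|$. Take a nonempty index set $T$ and numbers $u_j\ge0$. Put $p_T=\sum_Tf_j^2\ge r$ and $v=\sum_Tu_jf_j\ge0$. Then
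$$\prod_T\phi(u_j+zf_j)=e^{-p_Tw(z)-v(z-x)}\prod_T\phi(u_j+xf_j).$$
Let $H$ be the time at which Brownian motion with drift $x$ first reaches $v$. Its Laplace transform is
$$Ee^{-wH}=\exp\{-v(\sqrt{2w+x^2}-x)\}.$$
Thus $e^{-v(z-x)}=Ee^{-w(z)H}$, and
$$\Big|\int\prod_T\phi(u_j+zf_j)\,\Delta(dz)\Big|=|EF_\Delta(p_T+H)|\prod_T\phi(u_j+xf_j)\le e\prod_T\phi(u_j+xf_j). \tag{3}$$
The final bound also holds for empty $T$, because $F_\Delta(0)=0$.

If $S$ is the set of uncensored indices and $y_j>0$ are their values, then
$$\mathcal L_z=\prod_{j\in S}\phi(y_j+b_j+zf_j)\prod_{j\notin S}\Big\{1-\int_0^\infty\phi(y+b_j+zf_j)\,dy\Big\}.$$
For $z\ge x-1$, each integral is at most $\bar\Phi((x-1)\sqrt r)\le1/(4N)$. Expand the second product and apply (3) under the integrals. With $A=\prod_S\phi(y_j+b_j+xf_j)$, this gives
$$\Big|\int\mathcal L_z\,\Delta(dz)\Big|\le eA\Big(1+\frac1{4N}\Big)^N\le\frac32\,eA.$$
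Since $\phi$ decreases on $[0,\infty)$, we also have $\mathcal L_{z'}\ge A\{1-1/(4N)\}^N\ge3A/4$. ∎

We next construct a perturbation whose transform is small on $[r,\infty)$ but whose second moment is much larger.

**Lemma 2.** *Fix $a,r>0$ and put $\theta'=\pi^{-1}\arcsin\{a/(a+r)\}$. Let $n$ be large, $1\le M\le n$ and $x^2\lesssim\log n$. There is a signed measure $\Delta(dz)=z\,k(w(z))\,dz$ on $[x,\infty)$ such that*

1. *$|k(w)|\lesssim e^{-aw}$;*
2. *$\sup_{p\ge r}|F_\Delta(p)|\lesssim M^{-1/2}$;*
3. *$\int\Delta(dz)=\int z\,\Delta(dz)=0$;*
4. *$(\log n)^{-3/2}M^{-\theta'}\lesssim-\int z^2\,\Delta(dz)\lesssim M^{-\theta'}$.*

**Proof.** Put $\beta=\pi^{-1}\log M$ and
$$G(p)=M^{-1/2}\Big\{1+\cosh\Big(\beta\arccos\frac{p+a}{r+a}\Big)\Big\}.$$
The cosine maps the strip $|\operatorname{Re}u|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $u$ and $-u$. Since $\cosh$ is even, $G$ is analytic on a neighbourhood of $\{\operatorname{Re}p\ge-a\}$. On this half-plane the arccosine has real part in $[-\pi/2,\pi/2]$, so $|G|\le2$.

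On $[r,\infty)$ the arccosine is imaginary, so $0\le G\le G(r)=2M^{-1/2}$. On $[0,r]$ the function $G$ is positive and nonincreasing, and
$$\tfrac12M^{-\theta'}\le G(0)\le2M^{-\theta'}.$$

Let $\Pi(dp)=(2\pi)^{-1/2}p^{-3/2}e^{-x^2p/2}\,dp$ on $(0,\infty)$. The identity $\int_0^\infty(1-e^{-pu})p^{-3/2}dp=2\sqrt{\pi u}$, used at $u=z^2/2$ and $u=x^2/2$, gives
$$z-x=\int\{1-e^{-pw(z)}\}\,\Pi(dp). \tag{4}$$
For $j=1,2$, define
$$I_j=\int\frac{p^j\,G(p)}{(p+a+1)^4\,G(0)}\,\Pi(dp),\qquad F(p)=\frac{p\,(I_2-I_1p)\,G(p)}{(p+a+1)^4}.$$
Then $F(0)=0$ and $\int F\,d\Pi=0$.

As $0\le G\le G(0)$ on $[0,\infty)$, we have $0\le I_j\lesssim1$. For $0\le p\le1/\log n$, both $x^2p$ and the change in the argument of $\cosh$ are bounded. Hence $G(p)e^{-x^2p/2}\gtrsim G(0)$ on this interval, and $I_2\gtrsim(\log n)^{-3/2}$.

On $\operatorname{Re}p\ge-a$ we have $|F(p)|\lesssim|p+a+1|^{-2}$. By Laplace inversion, $F$ is the transform of the real function
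$$k(w)=\frac1{2\pi i}\int_{\operatorname{Re}p=-a}e^{pw}F(p)\,dp,$$
which vanishes for $w<0$ and satisfies property 1. Thus $F_\Delta=F$, and property 2 follows.

Property 3 follows from $F(0)=0$, $\int F\,d\Pi=0$ and (4). Finally,
$$-\int z^2\,\Delta(dz)=2F'(0)=\frac{2I_2\,G(0)}{(a+1)^4},$$
which gives property 4. ∎

### 2.3 Eigenvalues and functional principal components

**Theorem 1.** *Suppose that $\rho>0$ and that the $l$th eigenvalue of $C_0$ is positive and simple. Fix $\kappa\in(0,1/2]$ and $\eta>0$. For all large $n$ and all $1\le N\le n^\rho$,*
$$\inf_{\hat\lambda_l}\ \sup_{P\in\mathcal P(\kappa)}P\Big\{|\hat\lambda_l-\lambda_l(P)|\ge n^{-\theta-\eta}N^{-(1-\theta)/\rho}\Big\}\ge\frac14.$$
*If $C_0$ has rank at least two, the same bound holds for the error $\min_\pm\|\hat\psi_l\pm\psi_l(P)\|_{L^2}$.*

**Proof.** *Step 1: a positive direction.* Choose $a>1$ and $r<\rho$ so close to $1$ and $\rho$ that, with $\theta'$ as in Lemma 2,
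$$(\rho/r-1)+(\theta'-\theta)<\eta. \tag{5}$$
Let $\nu$ attain the minimum in (1). Differentiating the quadratic form along the segment from $\nu$ to the point mass at $t$ shows that
$$\int C_0(s,t)\,\nu(ds)\ge\rho\qquad\text{for all }t.$$

Let $(\lambda_m,\psi_m)$ be the eigenpairs of $C_0$. If the rank is at least two, fix $m\ne l$ with $\lambda_m>0$; otherwise omit all terms involving $m$. Put
$$\nu'(dt)=\nu(dt)+\{e_1\psi_l(t)+e_2\psi_m(t)\}\,dt.$$
Let $Z$ be $\int(X-\mu)\,d\nu'$, scaled to have unit variance under $P_0$, and let $f(t)=\operatorname{cov}_0(Z,X(t))$.

The function $f$ is proportional to $\int C_0(s,\cdot)\,\nu(ds)+e_1\lambda_l\psi_l+e_2\lambda_m\psi_m$. When $e_1=e_2=0$ it is at least $\sqrt\rho$. We can therefore fix small $e_1,e_2$ such that
$$f\ge\sqrt r,\qquad\langle f,\psi_l\rangle\ne0,\qquad\langle f,\psi_m\rangle\ne0.$$

Under $P_0$ we have $X=\mu+Zf+V$, where $V$ is a continuous process independent of $Z$. Choose $B\ge0$ so that the event
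$$\mathcal B=\{\mu+V-c\le Bf\text{ on }[0,1]\}$$
has probability at least $1/2$. Put $D=-Z-B$, which has density $\phi(z+B)$. On $\mathcal B$,
$$X-c=-b-Df, \tag{6}$$
where the function $b\ge0$ is determined by $V$.

*Step 2: the alternative.* Take $x$ from (2), and set
$$M=nN^{-1/\rho}\in[1,n],\qquad\alpha=\phi(x+B).$$
Then
$$e^{-O(\sqrt{\log n})}N^{-1/r}\le\alpha\le N^{-1/\rho}. \tag{7}$$
With $k$ from Lemma 2 and a small constant $\kappa_1>0$, define
$$h(z)=\frac{\kappa_1\alpha}{x}\,\frac{z\,k(w(z))}{\phi(z+B)}\,1\{z\ge x\},\qquad\frac{dP_1}{dP_0}=1+h(D)1_{\mathcal B}.$$
Write $w=w(z)$. Since $z-x\le\sqrt{2w}$ and $\alpha/\phi(z+B)=e^{w+B(z-x)}$,
$$|h(z)|\lesssim\kappa_1(1+\sqrt{2w})\,e^{-(a-1)w+B\sqrt{2w}}\lesssim\kappa_1.$$
So $|h|\le\kappa$ when $\kappa_1$ is small.

By property 3 of Lemma 2, $E_0h(D)=E_0\{Zh(D)\}=0$. As $Z$ and $V$ are independent, $P_1$ is a probability law with mean $\mu$, so $P_1\in\mathcal P(\kappa)$. For the same reason, $V$ has the same law under $P_1$ as under $P_0$, and the covariance of $P_1$ is exactly
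$$C_1=C_0-\delta\,f\otimes f,\qquad\delta=-P_0(\mathcal B)\,\frac{\kappa_1\alpha}{x}\int z^2\,\Delta(dz).$$
Property 4, together with (5) and (7), shows that, uniformly in $N\le n^\rho$,
$$\delta\to0,\qquad\frac{\delta}{n^{-\theta-\eta}N^{-(1-\theta)/\rho}}\to\infty. \tag{8}$$

*Step 3: the two laws cannot be distinguished.* Reveal $V$ to the statistician, and condition on $V$ and the times of one subject. Outside $\mathcal B$, the two conditional laws of the data agree.

On $\mathcal B$, formula (6) puts us in the setting of Lemma 1. Let $\bar{\mathcal L}=\int_{x-1}^x\mathcal L_z\,dz$, which is a probability density. The conditional density of the data under $P_0$ is at least $\alpha\bar{\mathcal L}$. By Lemmas 1 and 2, the difference between the two conditional densities is bounded by a constant times $\kappa_1\alpha M^{-1/2}\bar{\mathcal L}$. The chi-square divergence for one subject therefore satisfies
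$$\chi^2\lesssim\kappa_1^2\,\alpha/M\le\kappa_1^2/n.$$
Choose $\kappa_1$ so that $\chi^2\le1/(8n)$. The total variation distance between the two samples is then at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}<\frac12$.

*Step 4: the targets are separated.* A simple eigenpair of $C_0-\delta f\otimes f$ is analytic in $\delta$ near zero (Kato 1976). At $\delta=0$,
$$\frac{d\lambda_l}{d\delta}=-\langle f,\psi_l\rangle^2,\qquad\Big\langle\frac{d\psi_l}{d\delta},\psi_m\Big\rangle=-\frac{\langle f,\psi_l\rangle\langle f,\psi_m\rangle}{\lambda_l-\lambda_m}.$$
Both are nonzero, so the targets under $P_0$ and $P_1$ are at distance $\gtrsim\delta$. By Le Cam's two-point argument, any estimator errs by at least half that distance, with probability at least $1/4$, under one of the two laws. The result follows from (8). ∎

**Remark 1.** The proof conditions on the times. It therefore applies to any design that is independent of the curves and errors and has at most $N$ measurements per subject.

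**Remark 2.** For fixed $N$, every sequence of estimators also fails at a single law that does not change with $n$.

To see this, write $h_n$ for the function $h$ above, and let $n_k=2^{k^2}$. For bits $j_k\in\{0,1\}$ and a large $k_0$, consider the law with density
$$1+1_{\mathcal B}\sum_{k\ge k_0}j_k2^{-k}h_{n_k}(D)$$
with respect to $P_0$. It lies in $\mathcal P(\kappa)$, and the density is at least $1/2$. Flipping bit $k$ therefore gives a one-subject divergence of at most $1/(4n_k)$, so the samples of size $n_k$ are within total variation distance $1/2$. The flip moves the target by at least $2n_k^{-\theta-2\eta}$ for large $k$, because $2^k=n_k^{o(1)}$.

Average Le Cam's bound over independent fair bits and apply the reverse Fatou lemma. For some choice of bits, $\limsup_nP(\text{error}\ge n^{-\theta-2\eta})\ge1/4$. Thus the bound also restricts $O_p$ statements that make no claim of uniformity.

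### 2.4 An estimator that attains the exponent

We now consider the one-component model
$$X=\mu+\xi\psi,\qquad E\xi=0,\qquad P(|\xi|>u)\le2e^{-u^2/(2\tau^2)}\quad(u\ge0). \tag{9}$$
Here $\mu$ is continuous, $\psi$ is Lipschitz with unit norm, and $\mu,\psi,\tau$ are known. The law of $\xi$ is otherwise arbitrary, and the target is $\lambda=E\xi^2$.

This class contains $\mathcal P(\kappa)$ for the Gaussian law with $\xi\sim\mathcal N(0,\tau^2)$. For that law, (1) gives
$$\rho=\tau^2\min\psi^2/\sigma^2.$$
Put $\bar\rho=\tau^2\max\psi^2/\sigma^2$, and define
$$J_K(s)=\int_0^s\frac{du}{\sqrt{(1-u^2)(1-u^2/K^2)}},\qquad K_N=\frac{1+N\bar\rho}{1+\rho},\qquad\theta_N=\frac{J_{K_N}(1/(1+\rho))}{2J_{K_N}(1)}.$$
For $K>1$ and $0\le s\le1$, we have $\arcsin s\le J_K(s)\le(1-K^{-2})^{-1/2}\arcsin s$. Hence
$$\theta_N\ge\theta\sqrt{1-K_N^{-2}}. \tag{10}$$

**Lemma 3.** *Fix $a>0$ and $0<q_1<q_2$. Put*
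$$K=\frac{a+q_2}{a+q_1},\qquad s_0=\frac a{a+q_1},\qquad\omega=\frac{J_K(s_0)}{J_K(1)}.$$
*For each $n\ge2$ there is a real function $m_n$ on $[q_1,q_2]$, with $\|m_n\|_\infty\lesssim n^{(1-\omega)/2}\log n$, such that*
$$\Big|F'(0)-\int_{q_1}^{q_2}m_n(p)F(p)\,dp\Big|\lesssim n^{-\omega/2}(\log n)\sup_{\operatorname{Re}p\ge-a}|F(p)|$$
*for every $F$ that is analytic near $\{\operatorname{Re}p\ge-a\}$ and real on the real axis.*

**Proof.** Use the variable $s=(p+a)/(q_1+a)$. The half-plane becomes $\operatorname{Re}s\ge0$, the interval becomes $[1,K]$, and $p=0$ becomes $s_0$.

The Schwarz–Christoffel map $J_K$ sends the first quadrant onto a rectangle $(0,J_K(1))\times(0,J')$. The imaginary axis goes to its left side and $[1,K]$ to its right side. Hence $W=\exp(\pi J_K/J')$ is real on $(0,1)$ and on $(K,\infty)$. By reflection, it extends to a bounded analytic function on the right half-plane slit along $[1,K]$.

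Put $R=\exp\{\pi J_K(1)/J'\}$. Then $|W|=1$ on the imaginary axis, $|W|=R$ on both sides of the slit, and $W(s_0)=R^\omega$. Let
$$k=\Big\lceil\frac{\log n}{2\log R}\Big\rceil,\qquad Q(s)=\frac{W(s)^k}{1+s},\qquad\Gamma(s)=\frac{Q(s)}{Q(s_0)}\Big\{\frac1{(s-s_0)^2}-\frac{Q'(s_0)/Q(s_0)}{s-s_0}\Big\}.$$
The principal part of $\Gamma$ at $s_0$ is $(s-s_0)^{-2}$, and $\Gamma=O(|s|^{-2})$ at infinity. For bounded $F$, the residue theorem expresses $dF/ds$ at $s_0$ as the integral of $F\Gamma/(2\pi i)$ along the imaginary axis and around the slit.

On the axis, $|\Gamma|\lesssim n^{-\omega/2}(\log n)/(1+|s|^2)$, which gives the error term. On the slit, $|\Gamma|\lesssim n^{(1-\omega)/2}\log n$. Take $m_n$ to be the real part of the jump of $\Gamma/(2\pi i)$ across the slit, rescaled to the variable $p$. ∎

**Theorem 2.** *In model (9), suppose that $\max\psi^2>2\min\psi^2$. For every fixed $N\ge1$ and $\eta>0$, there is an estimator such that*
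$$\sup\,\{E(\hat\lambda-\lambda)^2\}^{1/2}\lesssim n^{-\theta_N+\eta},$$
*where the supremum is over all laws satisfying (9).*

**Proof.** Write $p_-=\min\psi^2$ and $p_+=\max\psi^2$. After changing the sign of $\psi$ if necessary, $\max\psi=\sqrt{p_+}$. Fix numbers with
$$0<a<\tau^{-2},\qquad p_-<q<q_1<q_2<Np_+,\qquad2q<p_+.$$
Let $\mathcal T=\{t:\psi(t)\ge\sqrt q\}$. Choose $y_0\ge0$ with $\min\mu+y_0\sqrt q-1>c$, and define
$$F(p)=\int_{y_0}^{y_0+1}Ee^{-p(\xi-y)^2/2}\,dy.$$
By (9), $F$ is analytic on $\operatorname{Re}p>-\tau^{-2}$. It is bounded on $\operatorname{Re}p\ge-a$, uniformly over the class. Moreover,
$$\lambda=-2F'(0)-\int_{y_0}^{y_0+1}y^2\,dy. \tag{11}$$

We now show that $F$ can be read from the data on $[q_1,q_2]$. For subject $i$ and $k\le N$, fit the score by least squares to the first $k$ latent measurements:
$$p_{ik}=\sum_{j\le k}\psi(t_{ij})^2,\qquad\tilde\xi_{ik}=\frac1{p_{ik}}\sum_{j\le k}\psi(t_{ij})\{Y_{ij}-\mu(t_{ij})\}.$$
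Let $A_{ik}$ be the event that all of the following hold:

- the times $t_{i1},\dots,t_{ik}$ lie in $\mathcal T$;
- $\tilde\xi_{ik}\in[y_0,y_0+1]$;
- the residual sum of squares is at most one.

On $A_{ik}$, all $k$ measurements exceed $c$ by the choice of $y_0$. Its indicator is therefore observable, being zero whenever one of them is censored.

Given the times and $\xi_i$, we have $\tilde\xi_{ik}\sim\mathcal N(\xi_i,1/p_{ik})$. The residual sum of squares is an independent $\chi^2_{k-1}$ variable. With $\gamma_k=P(\chi^2_{k-1}\le1)$ and $\gamma_1=1$, it follows that
$$P(A_{ik}\mid\text{times})=1\{t_{i1},\dots,t_{ik}\in\mathcal T\}\,\gamma_k\sqrt{\frac{p_{ik}}{2\pi}}\;F(p_{ik}). \tag{12}$$

Let $\nu_k$ be the sub-probability law of $p_{ik}$ on the event $\{t_{i1},\dots,t_{ik}\in\mathcal T\}$. The Lipschitz function $\psi^2$ maps $\mathcal T$ onto $[q,p_+]$. Hence $\nu_1$ dominates a positive multiple of Lebesgue measure on that interval. Its convolution power $\nu_k$ then does the same on each compact subset of $(kq,kp_+)$.

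Since $2q<p_+$, these open intervals cover $[q_1,q_2]$. So Lebesgue measure on $[q_1,q_2]$ has a bounded density $v$ with respect to the known measure $\sum_{k\le N}\nu_k$. Take $m_n$ from Lemma 3, extended by zero, and define
$$\hat\lambda=-\frac2n\sum_{i=1}^n\sum_{k=1}^N\frac{m_n(p_{ik})\,v(p_{ik})}{\gamma_k\sqrt{p_{ik}/(2\pi)}}\,1_{A_{ik}}-\int_{y_0}^{y_0+1}y^2\,dy.$$
By (12), the first term has expectation $-2\int m_nF$. By (11) and Lemma 3, the bias is $O(n^{-\omega/2}\log n)$. The standard deviation is $O(n^{-1/2}\|m_n\|_\infty)$, which obeys the same bound.

Finally, $\omega/2\to\theta_N$ as $a\to\tau^{-2}$, $q_1\to p_-$ and $q_2\to Np_+$. ∎

**Corollary 1.** *Under the conditions of Theorem 2, let $N\to\infty$ with $\log N=o(\log n)$. Then*
$$\inf_{\hat\lambda}\sup E|\hat\lambda-\lambda|=n^{-\theta+o(1)},\qquad\theta=\frac1\pi\arcsin\frac{\sigma^2}{\sigma^2+\tau^2\min\psi^2}.$$
*The supremum may be taken over the class (9) or over its subclass $\mathcal P(\kappa)$.*

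**Proof.** For the upper bound, apply Theorem 2 to the first $N_0$ measurements, and let $N_0\to\infty$ in (10). For $\rho>0$, the lower bound is Theorem 1.

For $\rho=0$ we have $\theta=1/2$. Multiply the Gaussian density of $\xi$ by
$$1+\kappa n^{-1/2}\big[1\{|\xi|>\tau\}-2\bar\Phi(1)\big].$$
This keeps the mean at zero and moves $\lambda$ by a multiple of $n^{-1/2}$. The chi-square divergence is at most $\kappa^2/n$, so the two-point argument applies. ∎

**Remark 3.** The exponent is determined by the time at which the signal is weakest, and it increases with the error variance. Noise helps because it is what carries a very low curve over the DL. The exponent does not depend on $c$, although the constants do.

### 2.5 Functional principal component scores and dense data

With many measurements per subject, one can estimate the scores and take their empirical covariance. We show that this nearly matches the requirement on $N$ in Theorem 1.

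Suppose that $C_0$ has finite rank $L$ and that its eigenfunctions are linearly independent on every subinterval of $[0,1]$. Analytic eigenfunctions have this property. Put $g=(\sqrt{\lambda_l}\,\psi_l)_{l\le L}$, using the eigenpairs of $C_0$. Under every $P\in\mathcal P(\kappa)$,
$$X_i=\mu+u_i^\top g,$$
where $u_i$ has mean zero and a density at most twice the standard normal density.

Let $\hat u_i$ maximise the exact censored likelihood of subject $i$ over the grid $\{u\in N^{-2}\mathbb Z^L:|u|\le\log N\}$. Define
$$\hat C(s,t)=\frac1n\sum_{i=1}^n\{\hat u_i^\top g(s)\}\{\hat u_i^\top g(t)\}.$$

**Theorem 3.** *Under these conditions, for every $\eta>0$,*
$$\sup_{P\in\mathcal P(\kappa)}E\|\hat C-C\|_{L^2([0,1]^2)}\lesssim n^{-1/2}+N^{-1/\max(\rho,2)+\eta}.$$

**Proof.** We may take $N$ large. Fix $r'>r>\max(\rho,2)$, and $e>0$ with $(\sqrt\rho+e)^2<r$. Partition $[0,1]$ into finitely many intervals on each of which $g$ varies by at most $e$.

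For the minimiser $\nu$ in (1), we have $|\int g\,d\nu|^2=\rho$. Hence $\max_tu^\top g(t)\ge-\sqrt\rho\,|u|$ for every $u$. On some interval $I$ of the partition, therefore,
$$\mu-c+u^\top g\ge-d,\qquad d=(\sqrt\rho+e)|u|+\|\mu-c\|_\infty.$$

Consider two unit-variance normal laws censored at zero, with means $m\ge-d$ and $m'$. On the interval of length two starting at $\max(m,0)$, the first density is at least $\phi(d+2)$. The log likelihood ratio is affine there with slope $m'-m$. Its absolute value is thus at least $|m-m'|/2$ on a subset of length one. The squared Hellinger distance is consequently $\gtrsim\phi(d+2)\min(1,|m-m'|^2)$.

Let $H^2(u,u')$ be the squared Hellinger distance for one time and measurement. Integrate the last bound over $t\in I$, where the Gram matrix of $g$ is positive definite. This gives
$$H^2(u,u')\gtrsim e^{-r|u|^2/2}\min(1,|u-u'|^2). \tag{13}$$

Suppose that $|u|\le\log N-1$, and let $u^*$ be a nearest grid point. The laws of the subject's data under $u$ and $u^*$ differ by $O(N^{-3/2})$ in total variation. Under $u^*$, a grid point $u'$ has likelihood at least that of $u^*$ with probability at most $\exp\{-NH^2(u^*,u')/2\}$. This is Markov's inequality for the square root of the likelihood ratio.

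There are at most $N^{3L}$ grid points. So, with probability $1-O(1/N)$, we have $H^2(u^*,\hat u)\lesssim(\log N)/N$. On this event, (13) and $|\hat u-u^*|\le2\log N$ give
$$|\hat u-u|\lesssim(\log N)^{3/2}\min\{1,N^{-1/2}e^{r|u|^2/4}\}\le(\log N)^{3/2}N^{-1/r'}e^{r|u|^2/(2r')}.$$
The last step uses $\min(1,y)\le y^{2/r'}$.

The final exponential has bounded expectation because $r<r'$. The exceptional event and the region $|u|>\log N-1$ contribute $O\{(\log N)^2/N\}$ to $E\|\hat u\hat u^\top-uu^\top\|$. Thus
$$E\|\hat u\hat u^\top-uu^\top\|\lesssim(\log N)^{5/2}N^{-1/r'}.$$
The empirical second moment of the true $u_i$ has error $O(n^{-1/2})$. Taking $r'$ close to $\max(\rho,2)$ completes the proof. ∎

**Corollary 2.** *Under the conditions of Theorem 3, let $\rho\ge2$ and $N=\lceil n^\gamma\rceil$ with $\gamma\ge0$. Consider the minimax mean absolute error over $\mathcal P(\kappa)$ for an eigenvalue that is positive and simple under $P_0$.*

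1. *If $\gamma\ge\rho/2$, it is at most $n^{-1/2+o(1)}$.*
2. *If $\gamma\le\rho/2-1/(2\pi)$, it is at least $n^{-1/2+e}$ for some $e>0$ and all large $n$.*

**Proof.** The first statement follows from Theorem 3 and Weyl's inequality. By Theorem 1, the second holds provided that $\theta+\gamma(1-\theta)/\rho<1/2$, that is,
$$\gamma<\frac\rho2-\frac{\rho\,\theta}{2(1-\theta)}.$$
Now $\pi\theta\le\tan(\pi\theta)=(\rho^2+2\rho)^{-1/2}<(\rho+1/\pi)^{-1}$ for $\rho\ge2$. This rearranges to $\rho\theta/(1-\theta)<1/\pi$. ∎

## 3 Numerical illustration

The values in this section are computed from the formulas above and involve no simulation.

For fixed $N$, Theorems 1 and 2 place the minimax exponent in model (9) between $\theta_N$ and $\theta$. Table 1 shows that a few measurements already make this interval short.

| $\rho$ | $N=3$ | $N=10$ |
|---|---|---|
| $1/4$ | 0.272 to 0.296 | 0.291 to 0.296 |
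| $1$ | 0.163 to 0.167 | 0.166 to 0.167 |
| $4$ | 0.0635 to 0.0641 | 0.0640 to 0.0641 |

*Table 1: Bounds on the minimax exponent, using (10), when $\max\psi^2=3\min\psi^2$. Without a DL the exponent is $1/2$.*

The simulations of Liu and Houwing-Duistermaat (2025) use one component with $\psi(t)=\sqrt2\cos(4\pi t)$. This function changes sign, so $\rho=0$ and $\theta_N=1/2$ for every $N$. Their setting is therefore the most favourable case of Theorem 2. The loss appears when a component moves the whole curve up or down.

As an example of infinite rank, take $C_0(s,t)=\frac32\sigma^2e^{-|s-t|}$. Let $\nu$ put mass $1/3$ at each endpoint and spread the remaining third uniformly. Then $\int C_0(s,t)\,\nu(ds)=\sigma^2$ for all $t$, so $\nu$ is a minimiser and $\rho=1$. For sparse data, Theorem 1 excludes every polynomial rate better than $n^{-1/6}$.

## 4 Discussion

We have shown how far convergence rates for FPCA with a DL can be taken without exact normality of the curves. For sparse data on $\mathcal P(\kappa)$, root-$n$ estimation of a simple positive eigenvalue is impossible whenever $\rho>0$. When the rank is at least two, the eigenfunction rate $n^{-2/5}$ is impossible for $\rho>0.052$. The rate $n^{-1/3}$ of a bivariate kernel smoother is impossible for $\rho>0.155$.

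These bounds apply to every estimator, including that of Liu and Houwing-Duistermaat (2025) with any bias adjustment computed from the data. They do not contradict faster rates for exactly Gaussian curves. They are also asymptotic, and with very light censoring the slow rate may appear only in very large samples.

The function $\theta$ cannot be replaced by a smaller function of $\rho$ in Theorem 1, by Corollary 1. That corollary concerns the eigenvalue of one known, sufficiently variable component. For a nearly constant eigenfunction, or for several components, the true exponent may be smaller than $\theta$, and we have not determined it. The exact exponent for fixed $N$ with $\rho>0$, and the gap of $1/(2\pi)$ in Corollary 2, also remain open.
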